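# On Calibration Error of Partial Forecasting Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

V'yugin constructed a probabilistic algorithm that, with probability close to one, generates a binary sequence miscalibrating every total computable forecaster with a positive level of discreteness. We show that totality cannot be dropped from this result. For any probabilistic algorithm we construct a deterministic partial forecasting algorithm that is well-calibrated, for all intervals at once, on every sequence on which it is defined. The probability of generating an infinite sequence on which it is undefined is as small as we wish. Its running time is unrestricted. Variants of the construction attain the optimal error exponent of randomized forecasting, or hold the capital of a given computable Skeptic below $n^{h(n)}$, for any computable nondecreasing unbounded $h$. We prove that $h$ cannot be replaced by a constant.

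*Key words:* Calibration, Prequential principle, Algorithmic prediction, Probabilistic algorithm, Universal semimeasure

## 1 Introduction

Before each bit of a binary sequence is revealed, a forecaster states the probability that it equals 1. The forecasts are calibrated if, on the days when they fall in any given interval, their average agrees in the limit with the frequency of ones (Dawid [3]).

Oakes [8] noted that every deterministic forecaster fails on the sequence that always takes the value considered less likely. Schervish [12] found uncountably many sequences on which all computable forecasters fail, and Belot [1] showed that such sequences form a comeager set. Foster and Vohra [5] restored calibration by randomization. Kakade and Foster [6] showed that random rounding with step $\Delta$ gives error at most $\Delta$.

V'yugin [14,16] proved that hard sequences can be generated effectively. By the main theorem of [16], one probabilistic algorithm forces error $0.25\Delta$, with probability close to one, on all computable forecasters that randomize between values at least $\Delta$ apart. Deterministic forecasters with rational values are included.

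The forecasters in that theorem are *total*: they must also answer on histories that never occur. Dawid's prequential principle [4] suggests requiring answers only along the actual sequence. For such *partial* forecasters, V'yugin [15] obtained the lower bounds $1/16$ in the randomized case and $1/8$ in the deterministic case. However, his test uses an additional partial computable selection rule, chosen after the forecaster. This leaves open whether calibration itself can be defeated.

We show that it cannot. Our main result, Theorem 2, implies that the lower bound of [16] fails for partial forecasters. It fails even if they are deterministic, even if $0.25\Delta$ is replaced by any positive number, and even if the generator only has to succeed with positive probability.

Section 2 gives the definitions, and Section 3 recalls the optimal rate of randomized calibration. Section 4 shows what remains of Oakes' example: a generator and a computable Skeptic can still discredit all partial forecasters (Theorem 1). Section 5 states the upper bounds. Theorem 2 gives calibration, Theorem 3 gives the optimal exponent, and Theorem 4 shows that the growth rates in Theorem 1 are sharp. All three are proved in Section 6 from one construction.

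## 2 Partial forecasting algorithms

Let $\Xi$ be the set of finite binary strings, including the empty one. We write $l(x)$ for length, $x\sqsubseteq y$ for "$x$ is a prefix of $y$", and $x\sqsubset y$ for a proper prefix. Put $\omega^n=\omega_1\dots\omega_n$.

A *partial forecasting algorithm* is a partial computable function $f:\Xi\to\mathbb Q\cap[0,1]$. It is *defined on* an infinite sequence $\omega$ if all forecasts $p_i=f(\omega^{i-1})$ exist. Identify an interval $I\subseteq[0,1]$ with its indicator, and put
$$N_I(n)=\sum_{i=1}^n I(p_i),\qquad B_I(n)=\sum_{i=1}^n I(p_i)(\omega_i-p_i).$$
We say that $f$ is *well-calibrated* on $\omega$ if, for every interval $I$,
$$N_I(n)\to\infty\quad\text{implies}\quad B_I(n)/N_I(n)\to0. \tag{1}$$
The endpoints may be arbitrary reals, and single points are allowed. Condition (1) implies $B_I(n)/n\to0$ for every $I$.

A *probabilistic algorithm*, or *generator*, is a machine that reads fair coin tosses and prints bits one at a time. Its output may be finite. Put $I_0=[0,\frac12)$ and $I_1=[\frac12,1]$. With probability at least $1-\epsilon$, the generator of [16, Theorem 2] prints an infinite sequence on which
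$$\max_{\nu=0,1}\ \limsup_{n\to\infty}\frac{|B_{I_\nu}(n)|}{n}\ge0.25\Delta \tag{2}$$
almost surely for every total weakly computable randomized forecaster with level of discreteness $\Delta$. The finite set carrying the forecast may change from round to round. A deterministic forecaster therefore qualifies with $\Delta\ge\frac12$: add to each forecast a distant point of probability zero.

Let $U$ be the generator that reads $0^e1$ and then simulates the $e$th generator. Let $M(x)$ be the probability that its output begins with $x$; this is the universal semimeasure [17]. The probability $M_s(x)$ of printing $x$ within $s$ steps is a computable rational number, and it increases to $M(x)$. The sum of $M$ over pairwise incomparable strings is at most 1.

Throughout, $\epsilon\in(0,1)$ is rational. Call $f$ *$\epsilon$-total* if, with probability at most $\epsilon$, $U$ prints an infinite sequence on which $f$ is not defined. For any other generator $F$, the probability of this event is then at most $\kappa_F\epsilon$, where $\kappa_F$ depends only on $F$.

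Fix a computable function $\pi$ from positive integers to positive integers that takes each value infinitely often. An *order* is a computable nondecreasing unbounded function from positive integers to positive integers.

## 3 The optimal rate of randomized forecasting

The cumulative calibration error is
$$\mathcal E_n=\sum_v\Big|\sum_{i\le n:\ p_i=v}(\omega_i-v)\Big|.$$
It bounds $|B_I(n)|$ for every $I$. It changes by at most 1 in a round, and it is subadditive when the rounds are divided into blocks.

Noarov [7] proved that there is a number $\gamma^*$, with $0.58<\gamma^*<0.61$, that has the following two properties.

- (N1) For each $\beta>\gamma^*$ there is $C$ such that, for every $T$, some randomized forecaster has $E(\mathcal E_T)\le CT^\beta$ against every adversary who sees the past forecasts.
- (N2) For each $\beta<\gamma^*$ and all large $T$, there is a distribution on $\{0,1\}^T$ under which every forecaster has $E(\mathcal E_T)\ge T^\beta$.

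Only Theorem 3 depends on this result. It uses the following form, derived in Appendix A.

**Proposition 1.** *(a) For each $\beta>\gamma^*$ there is an integer $C$ such that, for every $T$ and every distribution on $\{0,1\}^T$, some deterministic forecaster satisfies, with probability at least $\frac12$, the bound $\mathcal E_t\le Ct^\beta$ for all $t\le T$.*

*(b) For each $\alpha<\gamma^*$ there is a generator with almost surely infinite output such that each forecaster $f:\Xi\to[0,1]$ almost surely has $\limsup_n\mathcal E_n/n^\alpha>0$.*

## 4 Oakes' example for partial forecasting algorithms

We use the betting game of [13,16], with deterministic rational forecasts. Skeptic starts with capital $\mathcal K_0=1$.

FOR $n=1,2,\dots$
Skeptic chooses stakes $S_n:\mathbb Q\cap[0,1]\to\mathbb Q$.
Forecaster chooses $p_n$.
Reality chooses $\omega_n$.
The capital becomes $\mathcal K_n=\mathcal K_{n-1}+S_n(p_n)(\omega_n-p_n)$.
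ENDFOR

A *computable Skeptic* obtains $S_n(p)$ from $p$ and the past play by a total algorithm, and keeps his capital nonnegative in every play. He is *moderate* if always $|S_n(p)|\le\mathcal K_{n-1}$.

A randomized forecaster can keep the capital of a given Skeptic almost surely bounded [13]. Partial deterministic forecasters cannot. The random waiting in the proof below is a form of the flow delay of [14,16] and of the "fireworks" method of [10].

**Theorem 1.** *For each $\epsilon$ and each of the following assertions, there is a generator that with probability at least $1-\epsilon$ prints an infinite $\omega$ such that the assertion holds for every partial forecasting algorithm defined on $\omega$.*

*(a) A fixed computable Skeptic achieves $\limsup_n \ln\mathcal K_n/\ln n=\infty$.*

*(b) A fixed moderate computable Skeptic achieves $\mathcal K_n\to\infty$. Moreover, for some member $\delta_e$ of a fixed uniformly computable sequence of total rules $\Xi\to\{0,1\}$, condition (1) fails for $I_0$ or $I_1$ when the sums are restricted to rounds with $\delta_e(\omega^{i-1})=1$.*

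*Proof.* We may assume that $\epsilon$ is a power of $\frac12$. List all partial forecasting algorithms effectively as $f_1,f_2,\dots$, and put $\eta_e=2^{-e}\epsilon$.

Both generators work in stages. Stage $s$ belongs to $e=\pi(s)$. The first stage of $e$ is *open*. A later stage $s$ of $e$ is open if $f_e$ halts within $s$ steps on every proper prefix of the output as it stood at the end of the previous open stage of $e$. A stage that is not open prints 0. An open stage uses independent tosses, each giving *attack* with probability $\eta_e$ and *pass* otherwise.

(a) Begin by printing 0. At an open stage, let $t$ be the length of the output when the stage starts, and toss.

- On a pass, print $t^2$ zeros and end the stage.
- On an attack, do the following for at most $t^2$ rounds. Compute the next forecast $p$ of $f_e$. If $p<1/t$, print 1 and end the attack; otherwise print 0. After the attack, toss again, keeping the same $t$.

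Call a toss *critical* if an attack at that toss would never finish. This is determined before the toss is made. If a critical toss gives a pass, the output acquires a proper prefix on which $f_e$ is undefined, and no later stage of $e$ is open. Thus each $e$ has at most one critical toss. The output is therefore finite with probability at most $\sum_e\eta_e=\epsilon$.

If $f_e$ is defined on an infinite output, then almost surely $e$ has infinitely many open stages. Sample in advance the tosses for the $j$th open stage of $e$, for all $j$ and $e$. Almost surely, for every $e$ and $m$, infinitely many of these lists begin with $m$ attacks.

Skeptic keeps an account for each $t\ge1$, with initial capital $1/(t(t+1))$. The account is idle for the first $t$ rounds. Afterwards, holding capital $K$, it stakes $tK$ if $p<1/t$ and $-K$ otherwise. Its capital stays nonnegative, and only finitely many accounts bet in each round.

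Every attack with parameter $t$ multiplies account $t$ by at least $t$. Indeed, a final 1 gives the factor $1+t(1-p)>t$, each 0 gives at least $1+1/t$, and $(1+1/t)^{t^2}>t$. After $m$ attacks we reach a time $n\le t+mt^2$ with $\mathcal K_n\ge t^m/(t(t+1))$. Hence the upper limit in (a) is at least $(m-2)/2$ for every $m\ge3$.

(b) Now each stage prints one bit, and an open stage makes one toss. A pass prints a fair random bit. An attack computes the forecast $p$ of $f_e$ and prints 1 exactly when $p<\frac12$. As before, the output is finite with probability at most $\epsilon$.

Whether stage $i$ is open can be computed from $\omega^{i-1}$. Let $\delta_e$ select the open stages of $e$, and let $J(n)$ count them up to time $n$. If $f_e$ is defined on $\omega$, then $J(n)\to\infty$.

Put $\sigma_i=I_0(p_i)-I_1(p_i)$. Then $\sigma_i(\omega_i-p_i)\ge\sigma_i(\omega_i-\frac12)$. At a selected round where $p_i$ is defined, the right side has conditional mean $\eta_e/2$. By the martingale strong law, almost surely on the event that $f_e$ is defined on $\omega$,
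$$\liminf_{n\to\infty}\frac1{J(n)}\sum_{i\le n}\delta_e(\omega^{i-1})\sigma_i(\omega_i-p_i)\ge\frac{\eta_e}2. \tag{3}$$
So one of the two restricted sums satisfies $\limsup_n|B_{I_\nu}(n)|/J(n)\ge\eta_e/4$. For these sums $|B_{I_\nu}|\le N_{I_\nu}\le J$, so (1) fails.

Skeptic gives account $e$ the initial capital $2^{-e}$. In rounds selected by $\delta_e$, it stakes $\sigma_i\eta_e/4$ times its capital. This Skeptic is moderate and computable. By (3) and the inequality $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, the logarithm of account $e$ is at least $(\eta_e^2/16-o(1))J(n)$. This tends to infinity. $\triangle$

## 5 Uniform upper bounds of calibration error

Our main result shows that Oakes' example does not survive for the calibration test (1).

**Theorem 2.** *Given $\epsilon$, one can construct an $\epsilon$-total partial forecasting algorithm that is well-calibrated on every infinite sequence on which it is defined.*

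If Oakes' procedure is run against this algorithm, it prints finitely many bits and then waits forever for a forecast.

The theorem cannot hold with $\epsilon=0$. Every string has a computable infinite extension, which $U$ prints with positive probability. So a $0$-total algorithm is total, and Oakes' example applies to it.

**Corollary 1.** *For every generator, almost surely either the output is finite or some partial forecasting algorithm is defined and well-calibrated on it.*

Indeed, the exceptional event has probability at most $\kappa_F\epsilon$ for every $\epsilon$. In particular, no positive lower bound of the form (2) holds for all partial forecasters.

The sequences that defeat all partial forecasting algorithms still form a comeager set, as one sees by applying [1] to arbitrary total extensions. By Corollary 1, no generator reaches this set with positive probability.

Partial deterministic algorithms also have the same optimal exponent as randomized forecasters.

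**Theorem 3.** *For each $\alpha>\gamma^*$ and each $\epsilon$, some $\epsilon$-total partial forecasting algorithm has $\mathcal E_n=O(n^\alpha)$, uniformly over the sequences on which it is defined. For each $\alpha<\gamma^*$, this is impossible when $\epsilon$ is sufficiently small.*

The next theorem shows that neither growth rate in Theorem 1 can be improved to include a computable rate of divergence.

**Theorem 4.** *For each computable Skeptic, each order $h$ and each $\epsilon$, there are an $\epsilon$-total partial forecasting algorithm $f$ and a number $n_0$ such that*
$$\mathcal K_n\le n^{h(n)}\qquad(n\ge n_0)$$
*on every sequence on which $f$ is defined. For a moderate Skeptic, the bound can be replaced by $\mathcal K_n\le h(n)$.*

**Corollary 2.** *Let $\delta_1,\delta_2,\dots$ be a uniformly computable sequence of total selection rules, which may depend on the past play and the current forecast. Write $\delta_{j,i}\in\{0,1\}$ for the value of rule $j$ in round $i$. For each $\epsilon$, some $\epsilon$-total partial forecasting algorithm satisfies*
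$$\frac1n\sum_{i\le n}\delta_{j,i}(\omega_i-p_i)\to0\quad\text{for all }j$$
*on every sequence on which it is defined.*

*Proof.* For $j,m\ge1$ and each sign, open an account with capital $2^{-j-m-1}$. From round $j+m$ on, it stakes $\pm2^{-m}\delta_{j,i}$ times its capital. Apply Theorem 4 to this moderate Skeptic with $h(n)=n$. Taking logarithms gives
$$2^{-m}\Big|\sum_{i\le n}\delta_{j,i}(\omega_i-p_i)\Big|\le4^{-m}n+\ln n+O_{j,m}(1).$$
Divide by $2^{-m}n$, and let first $n$ and then $m$ tend to infinity. $\triangle$

Thus the rules in the lower bounds of [15] cannot be drawn from a fixed effective list of total rules. By Theorem 1(b), the denominator $n$ in Corollary 2 cannot be replaced by the number of selected rounds.

## 6 Proofs of Theorems 2–4

The forecaster simulates $U$ and waits until enough probability has advanced far beyond its present domain. It then chooses forecasts suited to the observed distribution, and defines them only along continuations on which they do well. A generator can hold back some probability and later steer it out of the domain. But each extension of the domain uses up a fixed amount of probability, which limits how often this can happen.

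Two ingredients are standard. One is that a forecaster who knows the distribution passes tests; this underlies the minimax arguments of [5,11]. The other is to bound the number of actions by the probability needed to trigger them; see [2] for arguments of this kind about generic sequences.

Condition (1) needs more, because a few bad rounds can spoil a rarely used interval. We therefore charge probability separately for each group of forecasts, by means of *marks*.

### 6.1 The common construction

Fix an order $g$. Choose a computable increasing sequence $n_1<n_2<\dots$ with
$$g(n_k)\ge2^{k+4}/\epsilon. \tag{4}$$
We use countably many marks $r$, with computable positive rational weights $\epsilon_r$ satisfying $\sum_r\epsilon_r\le\epsilon/2$. They include the *level marks* $k=1,2,\dots$, with $\epsilon_k=2^{-k-2}\epsilon$. These have total weight $\epsilon/4$. Other marks are needed only for Theorem 2.

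Before each step, $f$ is defined on a finite prefix-closed set $D$, initially empty. A string $y$ is *covered* if all its proper prefixes lie in $D$. Otherwise its *root* is its shortest prefix $x\notin D$, and its *stretch* is $\{z:x\sqsubseteq z\sqsubset y\}$. Stretches are disjoint from $D$, and stretches that meet have the same root.

**Construction.** At step $s$, let $Y$ consist of the uncovered strings $y$ of length $n_{\pi(s)}$ with $M_s(y)>0$. Give each the mass $\mu(y)=M_s(y)$. For $z$ in the stretch of a member of $Y$, put
$$q(z)=\frac{\mu\{y\in Y:z1\sqsubseteq y\}}{\mu\{y\in Y:z\sqsubseteq y\}}.$$
The step has three parts. The first and third are finite computations, specified separately for each theorem.

*Selection.* Choose $G\subseteq Y$ with $\mu(G)\ge\mu(Y)/2$. For each $y\in G$, choose a finite set $R(y)$ of marks. It contains the level mark $k$ exactly when the stretch of $y$ contains a string of length $n_k-1$.

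*Pruning.* Start with $A=G$. While some mark $r$ satisfies
$$0<\mu\{y\in A:r\in R(y)\}<\epsilon_r,$$
delete these strings from $A$. When this process ends, the marks in $\bigcup_{y\in A}R(y)$ are said to be *admitted* at step $s$.

*Extension.* Define $f$ on the stretches of the strings in $A$, and add these stretches to $D$. Put marks on the new strings so that the stretch of each $y\in A$ carries exactly the marks $R(y)$. Level mark $k$ goes on strings of length $n_k-1$. Over the whole construction, no mark may be put on two distinct comparable strings.

Each mark causes at most one deletion during pruning. Therefore
$$\mu(A)\ge\mu(Y)/2-\epsilon/2. \tag{5}$$

**Lemma 1.** *A mark $r$ is admitted at no more than $1/\epsilon_r$ steps.*

*Proof.* At each such step, the strings $y\in A$ with $r\in R(y)$ have equal length and total $M$-mass at least $\epsilon_r$. Such strings from different steps are incomparable. Otherwise the longer one would have two prefixes marked $r$, which are distinct because they entered $D$ at different steps. Hence the total mass over all steps is at most 1. $\triangle$

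**Lemma 2.** *The algorithm $f$ is $\epsilon$-total.*

*Proof.* Let $Z_k$ be the set of strings of length $n_k$ that are never covered. A step with $\pi(s)=k$ and $A\ne\emptyset$ admits the mark $k$. By Lemma 1, $A$ is empty at all sufficiently late steps with $\pi(s)=k$. At these steps, (5) gives
$$\sum_{y\in Z_k}M_s(y)\le\mu(Y)\le\epsilon.$$
Hence $\sum_{y\in Z_k}M(y)\le\epsilon$. If $f$ is not defined on $\omega$, then $\omega^{n_k}\in Z_k$ for all large $k$. Fatou's lemma completes the proof. $\triangle$

Suppose $f$ is defined on $\omega$. The rounds $i$ for which $\omega^{i-1}$ entered $D$ at one given step form an interval $a<i\le b$. If nonempty, it is called a *piece*.

At that step, $\omega^{b-1}$ lay in the stretch of some $y\in A$ with root $\omega^a$. Thus **all forecasts in a piece, and all its outcomes except possibly the last, agree with those along some $y\in A$.**

**Lemma 3.** *For $n>n_1$, at most $g(n)$ pieces meet the first $n$ rounds.*

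*Proof.* Let $n_{k-1}<n\le n_k$. Such a piece has $a<n_k$, and its string $y$ has some length $n_j>a$. So its step admits the level mark $\min(j,k)$. By Lemma 1 and (4), the number of these steps is at most
$$\sum_{j\le k}2^{j+2}/\epsilon<2^{k+3}/\epsilon\le g(n_{k-1})\le g(n).\qquad\triangle$$

### 6.2 Proof of Theorem 2

Take $g(n)=\lceil\log_2(n+1)\rceil$.

A *cell of depth* $d\ge1$ is one of the $2^d$ intervals $[j2^{-d},(j+1)2^{-d})$ in $[0,1]$, with the point 1 added to the last one. For $d\ge2$, its *parent* is the cell of depth $d-1$ that contains it.

A cell of depth $d$ has $2^{20d}$ *slots*, which are used in order. The value of an odd slot is the left endpoint of the cell, and the value of an even slot is the right endpoint. The slots are divided into $2^{3d}$ consecutive *batches* of size $2^{17d}$. Each batch is a mark of weight $2^{-5d-2}\epsilon$. These weights add up to
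$$\sum_{d\ge1}2^d\,2^{3d}\,2^{-5d-2}\epsilon=\epsilon/4.$$

Each string in $D$ uses at most one slot. The *state* at $z$ records the slots used by the proper prefixes of $z$. In a given state, a cell is *full* if all its slots are used. It is *active* if it is not full but all larger cells containing it are full. The active cells form a finite partition of $[0,1]$, which can only become finer along a sequence.

A string $z$ in a stretch *requests* the first unused slot of the active cell containing $q(z)$.

- If the request is *granted*, then $z$ uses the slot and $f(z)$ is its value. If this finishes a batch, the mark of that batch is put on $z$.
- If the request is *refused*, then $z$ uses no slot. In this case $f(z)$ is the left endpoint of the leftmost active cell of greatest depth.

A batch is finished at most once along any sequence, as the common construction requires.

*Selection.* Make a *trial run* along the stretches of $Y$. It starts from the actual state at each root and grants every request. Let $R(y)$ consist of the required level marks and the batches finished on the stretch of $y$ in this run.

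Put $y$ into $G$ if, for every cell $c$ of depth $d$, each endpoint $v$ of $c$, and every $m\le l(y)$,
$$\Big|\sum_i\big(y_i-q(y^{i-1})\big)\Big|\le2^{11d}. \tag{6}$$
The sum is over those $i\le m$ for which $y^{i-1}$ lies in the stretch and, in the trial run, uses a slot of $c$ with value $v$.

Condition $\mu$ on a root. The sum in (6) is then a martingale in $m$. It has at most $2^{20d-1}$ terms, each of conditional variance at most $\frac14$. By Doob's maximal inequality, (6) fails for a given pair $(c,v)$ with probability at most $2^{-2d-3}$. There are $2^{d+1}$ pairs of depth $d$, so the total failure probability is at most $\frac14$. Thus $\mu(G)\ge\mu(Y)/2$.

*Extension.* Make the *actual run* along the stretches of $A$, with the same function $q$. Grant a request exactly when its slot lies in a batch admitted at the current step.

**Lemma 4.** *Let $y\in A$. Along its stretch, both runs finish the same batches at the same strings. For each cell $c$ of depth $d$, the same strings make requests in $c$ in both runs. The requests actually granted form an initial part of these, and they receive the same slots as in the trial run. Fewer than $2^{17d}$ requests in $c$ are refused.*

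*Proof.* We prove by induction along the stretch that both runs have finished the same batches and have used the same slots in every admitted batch.

If this holds at $z$, the active cells agree, and both requests fall in the same batch $r$. If $r$ is admitted, both runs grant the same slot. If it is not admitted, the actual run refuses. The trial run does not finish $r$ either, because all marks in $R(y)$ are admitted. This proves the induction step.

Once a request in $c$ falls in a batch that is not admitted, all later requests in $c$ on the stretch fall in that same batch. They are all refused. Since the trial run does not finish the batch, there are fewer than $2^{17d}$ of them. $\triangle$

In particular, the stretch of each $y\in A$ carries exactly the marks $R(y)$. So Lemmas 1–3 apply, and $f$ is $\epsilon$-total.

Fix $\omega$ on which $f$ is defined. Assign each round to a pair $(c,v)$, where $v$ is the forecast and $c$ is the active cell that supplied it. For a refused request, $c$ is the deepest cell named in the rule above.

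**Lemma 5.** *There is $C$, depending only on $\epsilon$, with the following property. For each pair $(c,v)$ of depth $d$ and each $n$, the sum of $\omega_i-p_i$ over the rounds $i\le n$ assigned to $(c,v)$ has absolute value at most $C2^{19d}$.*

*Proof.* First consider granted rounds. Let $q_i$ be the value of $q(\omega^{i-1})$ at the step when this string entered $D$. There are at most $2^{20d}$ such rounds, and in each $|q_i-p_i|\le2^{-d}$. So the terms $q_i-p_i$ contribute at most $2^{19d}$.

A piece containing such a round comes from a step that admits a batch of $c$. By Lemma 1, there are at most
$$2^{3d}\cdot2^{5d+2}/\epsilon=2^{8d+2}/\epsilon$$
such pieces. By Lemma 4 and (6), any initial part of a piece contributes at most $2^{11d}+1$ in absolute value to the sum of $\omega_i-q_i$. The extra 1 covers the last outcome of the piece. So these terms contribute at most $2^{19d+3}/\epsilon$ in all.

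Now let $m>n_1$ be a refused round assigned to $(c,v)$. In that round no active cell has depth greater than $d$. Hence all requests up to round $m$ were made in cells of depth at most $d$. There are fewer than $2^{d+1}$ such cells.

It follows that at most $2^{21d+1}$ of the first $m$ requests were granted. By Lemmas 3 and 4, at most $g(m)2^{18d+1}$ were refused. Therefore
$$m\le2^{21d+1}+g(m)2^{18d+1}.$$
Since $g(m)=O(\sqrt m)$, this gives $m=O(2^{36d})$, and so $g(m)=O(d)$. The number of refused rounds assigned to $(c,v)$ is thus at most $n_1+O(d\,2^{18d})=O(2^{19d})$. Each contributes at most 1. $\triangle$

It remains to prove (1). Fix an interval $I$. For all sufficiently large $d_0$, the following holds:

> If a cell of depth greater than $d_0$ has an endpoint in $I$, then so does its parent.

If $I$ has positive length, take $2^{-d_0}$ smaller than that length. Then $I$ meets the closure of the parent but is not contained in it, so $I$ contains one of its endpoints. If $I$ is a single dyadic point, take $d_0$ so that this point is a multiple of $2^{-d_0}$. For any other single point the assertion is vacuous.

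Let $P$ be the set of cells of depth at least $d_0$ that are full after $n$ rounds and have an endpoint in $I$. Write $d(c)$ for the depth of $c$. Half the slots of a cell carry each endpoint, so
$$N_I(n)\ge\sum_{c\in P}2^{20d(c)-1}. \tag{7}$$

Suppose a pair $(c,v)$ with $v\in I$ and $d(c)>d_0$ has been assigned a round by time $n$. Then $c$ was active in that round, so its parent is full and belongs to $P$. Each parent corresponds to at most four pairs. Lemma 5 and (7) now give
$$|B_I(n)|\le C\sum_{d\le d_0}2^{d+1}2^{19d}+4C\sum_{c\in P}2^{19(d(c)+1)}\le C2^{20d_0+2}+C2^{22-d_0}N_I(n).$$
If $N_I(n)\to\infty$, then $\limsup_n|B_I(n)|/N_I(n)\le C2^{22-d_0}$. Since $d_0$ can be arbitrarily large, (1) follows. $\triangle$

### 6.3 Proof of Theorem 3

Use only level marks, and again take $g(n)=\lceil\log_2(n+1)\rceil$. Choose a rational $\beta$ with $\gamma^*<\beta<\alpha$.

At step $s$, consider a root $x$ and put $T=n_{\pi(s)}-l(x)$. Apply Proposition 1(a) to the conditional distribution of the $T$ bits following $x$. Replace each value of the resulting forecaster by a rational in $[0,1]$ within $1/T$ of it, treating equal values equally. This increases each error by at most 1.

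An exhaustive search therefore finds a rational forecaster with the following property. On at least half the mass above $x$, the error of the first $t$ rounds after $x$ is at most $Ct^\beta+1$ for all $t\le T$. Let $G$ be the union of these sets of strings over all roots. Use the forecasters found to carry out the extension.

An initial part of a piece with at most $n$ rounds has error at most $Cn^\beta+2$. By Lemma 3 and subadditivity,
$$\mathcal E_n\le g(n)(Cn^\beta+2)=O(n^\alpha)\qquad(n>n_1).$$
Lemma 2 gives $\epsilon$-totality.

For $\alpha<\gamma^*$, let $F$ be the generator of Proposition 1(b). If $\kappa_F\epsilon<1$, an $\epsilon$-total algorithm is defined on the output of $F$ with positive probability. To get a contradiction with $\mathcal E_n=O(n^\alpha)$, take $F$ for an exponent strictly between $\alpha$ and $\gamma^*$, and apply the proposition to any total extension of the algorithm. $\triangle$

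### 6.4 Proof of Theorem 4

Use only level marks, and put $a_i=1/(2(i+1)^2)$. At a string $z$ of length $i-1$ in a stretch, use the forecast
$$p=(1-2a_i)q(z)+a_i.$$
Put $y$ into $G$ if, from the root of $y$ onwards, Skeptic's capital along $y$ never exceeds four times its value at the root.

The two possible values of $\mathcal K_i$ are nonnegative, and their mean under $p$ is $\mathcal K_{i-1}$. Also,
$$q(z)\le\frac p{1-2a_i},\qquad1-q(z)\le\frac{1-p}{1-2a_i}.$$
So, under $\mu$ conditioned on a root $x$, the process $\mathcal K_i\prod_{l(x)<j\le i}(1-2a_j)$ is a nonnegative supermartingale. We have $\prod_{j\ge1}(1-2a_j)=\frac12$. Ville's inequality therefore gives $\mu(G)\ge\mu(Y)/2$. If the capital at the root is zero, it stays zero because $0<p<1$.

The last round $i$ of a piece multiplies the capital by at most $1/a_i$, and by at most 2 if Skeptic is moderate. By Lemma 3, for $n>n_1$,
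$$\mathcal K_n\le\big(8(n+1)^2\big)^{g(n)}\le n^{7g(n)}.$$
In the moderate case, $\mathcal K_n\le8^{g(n)}$. Take $g=\max(1,\lfloor h/7\rfloor)$ in the first case and $g=\max(1,\lfloor\log_8h\rfloor)$ in the second. Lemma 2 gives $\epsilon$-totality. $\triangle$

## A Proof of Proposition 1

(a) Choose $\gamma^*<\beta'<\beta$, and take the forecaster of (N1) for $\beta'$ and horizon $T$. We use the early stopping argument of Qiao and Valiant [9].

An adversary follows a fixed string until $\mathcal E_t>w$. At that time, either the positive or the negative inner sums in $\mathcal E_t$ contribute more than $w/2$. The adversary preserves this contribution by printing only ones or only zeros, respectively. Hence on every fixed string,
$$\Pr\Big\{\max_{t\le T}\mathcal E_t>w\Big\}\le2CT^{\beta'}/w.$$

Run these forecasters on successive blocks of lengths $2^j$, $j\ge0$, and put $w_j=8C(j+1)^22^{j\beta'}$. With probability greater than $\frac12$, the error within block $j$ never exceeds $w_j$, for all $j$. On this event $\mathcal E_t=O(t^\beta)$ for all $t$, with a uniform constant. Average over the given distribution of strings, and fix the random choices of the forecaster.

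(b) By increasing $\alpha$, we may assume that it is positive and rational. Put $w=\lfloor T^\alpha\rfloor$. We claim that, for all large $T$, there is a distribution $\mu_T$ under which every deterministic forecaster keeps $\max_{t\le T}\mathcal E_t\le w$ with probability less than $\frac12$.

Suppose not. Against any distribution, use a forecaster that succeeds with probability at least $\frac12$. Whenever the error of the current run exceeds $w$, start a new run for the conditional distribution of the remaining bits, padded with zeros. The expected number of runs is at most 2. So the expected error is at most $2(w+1)$, which contradicts (N2) for large $T$.

By Tarski's decision procedure for real arithmetic, we can list the subsets of $\{0,1\}^T$ that occur as success sets of forecasters. The requirement on $\mu_T$ is then a finite system of strict linear inequalities. A rational solution can be found by search.

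The generator prints independent blocks with distributions $\mu_{2^j}$, for all $j$ from some fixed index on. For any forecaster, the error of some initial part of block $j$ exceeds $\lfloor2^{j\alpha}\rfloor$ with conditional probability greater than $\frac12$. Almost surely this happens for infinitely many $j$.

If that part consists of the rounds $a<i\le b$, then $b\le2^{j+1}$, and the triangle inequality gives $\mathcal E_a+\mathcal E_b>\lfloor2^{j\alpha}\rfloor$. Thus $\limsup_n\mathcal E_n/n^\alpha>0$. $\triangle$
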